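\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathbb L}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Dom}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\title{A Sharp Speed Limit for Finite-Precision\\ Gaussian-Field Designs in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dynamical functional theory yields algorithms for compressed sensing with invariant matrices in which every matrix product is applied to a denoiser output, and memory terms keep the denoiser input Gaussian. We determine how fast such designs can converge, in the large-system limit, when they are subject to exponentially small rounding noise. For a non-Gaussian prior, a strictly stable replica fixed point and mild regularity conditions, the supremum of the attainable exponents is an explicit Green function $g$. It is the conjugate-gradient exponent of the shifted Gramian of a random subset of the columns. The lower bound on the error allows time-varying coefficients and unlimited memory. It also holds in exact arithmetic for Bayesian approximate message passing with full memory. Among the designs covered, a single-step memory design can converge together with its coefficients at exponent $g$ only if the spectrum is a free Meixner law. For a family of spectra with three eigenvalues, expectation propagation needs fewer matrix products than each of these designs by an unbounded factor.
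\end{abstract}

\section{Introduction}
We consider the recovery of a $K\times1$ signal $\mb x$ with independent and identically distributed (iid) entries from
\begin{equation}
\mb y=\mb A\mb x+\mb n. \label{model}
\end{equation}
The matrix $\mb A$ is $N\times K$, the noise $\mb n$ is white Gaussian with precision $\xi$, and $K\to\infty$ with $\alpha\triangleq N/K$ fixed.

\c{C}akmak, Opper, Winther and Fleury \cite{COWF} used dynamical functional theory (DFT) to carry approximate message passing (AMP) \cite{DMM} over to invariant matrix ensembles. Their principle is to subtract from each matrix product the memory term predicted by DFT. What remains is a Gaussian field, and any linear combination of these fields can be passed to the denoiser. They worked out one choice, the single-step memory design, whose fixed points obey the Thouless-Anderson-Palmer (TAP) equations. They left open the study of other designs and the relation to expectation propagation (EP).

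Here we ask how much can be gained by optimizing over \emph{all} designs that follow this principle. The answer is a number $g$ that depends on the spectrum, the replica fixed point and the variance of the slope of the denoiser. Under Assumptions~\ref{a1} and~\ref{a2} below, and with $K\to\infty$ taken first, we prove the following.
\begin{itemize}
\item After $t$ products the error is at least $e^{-gt-o(t)}$. This holds for every design whose rounding noise dominates, roughly, the square of its current error. It also holds for every Bayes-consistent design in exact arithmetic (Theorem~\ref{lower}). Some such hypothesis is necessary.
\item Every exponent below $g$ is attained, with or without such noise (Theorem~\ref{upper}).
\item There are ensembles with eigenvalues $0,1,M$ on which EP reaches error $\eps$ with $(2+o(1))\log_2(1/\eps)$ products, while $g=O(1/\log M)$ (Theorem~\ref{gap}).
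\item A single-step memory design covered by Theorem~\ref{lower} can converge, together with its coefficients, at exponent $g$ only for free Meixner spectra (Theorem~\ref{rigid}). Both ensembles worked out in \cite{COWF} are of this exceptional type.
\end{itemize}

Section~II defines $g$. Section~III describes the designs and their effective process. Section~IV proves the lower bound. Section~V constructs matching designs and gives examples. Section~VI treats the single-step memory design, and Section~VII concludes.

\subsection{Related works}
The design principle originates in \cite{OCW}, where injected white noise is also used to test stability. The effective process was made rigorous in \cite{Fan}; see also \cite{DSL,LiuMa}. Convolutional AMP \cite{CAMP} and memory AMP \cite{MAMP} aim at the fixed point of EP, also called orthogonal or vector AMP \cite{MaPing,RSF,Tak}, without a matrix inversion. These works do not identify an optimal rate per product.

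The closest results on rates are in \cite{CO}. For Ising models, that work gives the exact rate of an EP-type iteration, and the rate of the single-step memory design for two Gaussian ensembles. For Gaussian matrices, Bayesian AMP is optimal among first-order methods at every iteration \cite{CMW}. Theorem~\ref{gap} shows that the analogous statement for invariant ensembles fails by an unbounded factor, even though the fixed point is the same. (In spiked models, a loss in the fixed point itself was found in \cite{BCMS}.) The optimality theorem of \cite{DLM}, also for spiked models, counts the application of any matrix function as one step. Its analogue here is the bound \eqref{EPbound}, whose exponent can exceed $g$ by an unbounded factor. Lower bounds for linear systems, such as \cite{DEM}, concern worst-case matrices and involve no denoiser.

We borrow several ideas. Green functions are the classical tool for linear iterations \cite{DTT}. The reduction in Lemma~\ref{effective} follows the approach of \cite{CAMP,DSL,LiuMa}. The sufficiency argument in Lemma~\ref{nishi} is in the spirit of \cite{LM,DLM}. The domain \eqref{domain} comes from Biane's work on free convolution \cite{Biane}.

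\subsection{Notations}
Bold symbols are vectors and matrices of diverging size, and $(\cdot)^\dagger$ is transposition. Calligraphic letters are matrices indexed by times $0,1,\ldots,T$, and $\mb 1$ is the all-ones vector over these times. We write $\langle\cdot\rangle$ for expectation and $\|\cdot\|$ for Hilbert space and operator norms. A \emph{denoiser} is a $C^2$ function $\RR\to\RR$ with bounded first and second derivatives. Green functions have their pole at infinity.

\section{Preliminaries}
Let $\mb W\triangleq\xi\mb A^\dagger\mb A$, $\mb J\triangleq\xi{\bf I}-\mb W$ and $\mb h\triangleq\xi\mb A^\dagger\mb y$. Let $\eta_s$ and ${\rm mmse}(s)$ be the posterior mean and its mean-square error for the scalar observation $x+\mathcal N(0,1/s)$.

\begin{assumption}\label{a1}
$\mb A$, $\mb x$ and $\mb n$ are independent. $\mb W$ is orthogonally invariant and has uniformly bounded norm. Its eigenvalue distribution converges almost surely to a law $\mu$ with mean $\xi$ that is not a point mass. The prior has moments of all orders and is neither Gaussian nor a point mass. Each $\eta_s$, $s>0$, is a denoiser.
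\end{assumption}
The last condition holds for bounded priors and for the Bernoulli-Gaussian prior.

\subsection{Transforms of the spectrum}
For $c>0$ put $S(c)\triangleq\int(\lambda+c)^{-1}\dd\mu$. The Nevanlinna representation gives
\begin{equation}
V(c)\triangleq\frac1{S(c)}-c=\xi-\int\frac{\dd\rho(\lambda)}{\lambda+c}. \label{V}
\end{equation}
Here $\rho$ is a positive measure on the convex hull of ${\rm supp}\,\mu$, and its mass $\rho_0$ is the variance of $\mu$. Since $S(-z)$ is meromorphic off ${\rm supp}\,\rho$, every non-isolated point of ${\rm supp}\,\mu$ lies in ${\rm supp}\,\rho$. The R-transform of the limiting spectrum of $\mb J$ is the power series with ${\rm R}(S(c))=\xi-V(c)$. In particular, ${\rm R}(0)=0$.

Define
\[
y_c(\lambda)\triangleq\frac{V(c)-\lambda}{\lambda+c}=\frac1{S(c)(\lambda+c)}-1 .
\]
Partial fractions give $\int y_c\dd\mu=0$ and
\begin{align}
\int y_cy_{c'}\dd\mu&=\frac{V(c)-V(c')}{c-c'}=\int\frac{\dd\rho}{(\lambda+c)(\lambda+c')},\label{id1}\\
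\frac{\lambda}{\lambda+c}&=1-cS(c)-cS(c)\,y_c(\lambda).\label{id2}
\end{align}

\subsection{The replica fixed point}
Let $\Gamma(s)\triangleq1/{\rm mmse}(s)-s$, so that $\Gamma(0)=1/{\rm Var}(x)$. The function ${\rm mmse}$ is smooth for $s>0$, and its derivative is minus the second moment of the posterior variance $\eta_s'/s$ \cite{GWSV}. Hence
\[
\Gamma'(s)={\rm Var}(\eta_s')/\langle\eta_s'\rangle^2>0.
\]
The inequality is strict because an affine $\eta_s$ forces a Gaussian or degenerate prior.

After $k$ iterations, the field of EP is distributed as $x+\mathcal N(0,1/v_k)$, where $v_0=0$ and $v_{k+1}=V(\Gamma(v_k))$ \cite{RSF,Tak}. This sequence increases strictly to a limit $v<\xi$. We set
\[
\gamma\triangleq\Gamma(v),\qquad \chi\triangleq{\rm mmse}(v)=S(\gamma),\qquad d\triangleq v\chi=\langle\eta_v'\rangle,\qquad\beta\triangleq\Gamma'(v).
\]
Then $v=\xi-{\rm R}(\chi)$, which is the replica equation in \cite{COWF}. Define also
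\begin{equation}
I(z)\triangleq\int\frac{\dd\rho(\lambda)}{|\lambda-z|^2},\qquad \Dom\triangleq\{z\in\mathbb C:\beta I(z)>1\}.\label{domain}
\end{equation}
The slope of $V\circ\Gamma$ at $v$ is $\Lambda\triangleq\beta I(-\gamma)\in(0,1]$, and $v-v_k=\Lambda^{k+o(k)}$ if $\Lambda<1$.

\begin{assumption}\label{a2}
$\Lambda<1$, and $\Dom$ has finitely many connected components.
\end{assumption}
The first part is the strict de Almeida-Thouless condition. The second holds if $\rho$ consists of finitely many atoms and finitely many intervals inside which it has a positive continuous density. Indeed, $I$ is infinite at the atoms and inside the intervals, and it is convex on each gap.

\subsection{The exponent}
The set $\Dom$ is open and bounded, and its vertical sections are intervals centred on $\RR$. Since $I=\infty$ holds $\rho$-almost everywhere, $\overline\Dom\supset{\rm supp}\,\rho$. The complement $\Omega$ of $\overline\Dom$ in the Riemann sphere is connected and contains $(-\infty,-\gamma]$. On $\Omega$ we have $\beta I<1$, because $I$ is strictly subharmonic there and so has no local maximum. With $g_\Omega$ the Green function of $\Omega$, we define
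\begin{equation}
g\triangleq g_\Omega(-\gamma)\in(0,\infty).\label{g}
\end{equation}

\begin{proposition}\label{columns}
Let $\vartheta\triangleq\langle\eta_v'\rangle^2/\langle\eta_v'^2\rangle=1/(1+\beta)$ and $\gamma_\vartheta\triangleq\vartheta\gamma-(1-\vartheta)v$. Let $\mu_\vartheta$ be the limiting spectrum of the principal submatrix of $\mb W$ formed by a random fraction $\vartheta$ of the columns of $\mb A$. Then $g$ is the Green function of the complement of ${\rm supp}\,\mu_\vartheta$ at $-\gamma_\vartheta$. If this support is $[\lambda_-,\lambda_+]$ up to isolated points, then
\begin{equation}
e^{-g}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\quad\text{with}\quad\kappa=\frac{\lambda_++\gamma_\vartheta}{\lambda_-+\gamma_\vartheta}.\label{cg}
\end{equation}
\end{proposition}
\begin{proof}
Let $\nu$ be the free convolution of $\rho/\rho_0$ with the centred semicircle law of variance $\beta\rho_0$, and let $G$ denote Cauchy transforms. By \cite{Biane}, the function
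\begin{equation}
H(z)\triangleq z+\beta\int\frac{\dd\rho(\lambda)}{z-\lambda}\label{H}
\end{equation}
maps $\Omega$ conformally onto the complement of ${\rm supp}\,\nu$, and $\rho_0G_\nu(H(z))=G_\rho(z)$. The free convolution power $\tilde\mu=\mu^{\boxplus(1+\beta)}$ has $1+\beta$ times the R-transform of $\mu$. So for $y=H(z)+\beta\xi$ we get
\[
1/G_{\tilde\mu}(y)=1/G_\mu(z)=y-(1+\beta)\big[\xi+\rho_0G_\nu(y-\beta\xi)\big].
\]
Thus ${\rm supp}\,\tilde\mu$ and $\beta\xi+{\rm supp}\,\nu$ differ by a countable set, which does not affect Green functions. The point $z=-\gamma$ goes to $y=\beta v-\gamma$, where $G_{\tilde\mu}$ is regular. Finally, $\mu_\vartheta$ is $\tilde\mu$ dilated by $\vartheta$ \cite[Lecture~14]{NS}. Conformal invariance proves the first claim, and \eqref{cg} is the Green function of an interval.
\end{proof}

\section{Gaussian-Field Designs and Their Effective Process}
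A \emph{design} consists of denoisers $f_t$, a deterministic strictly lower triangular matrix $\mathcal A$ and noise levels $\delta_t\ge0$. It starts from $\mb\psi(0)=\mb0$ and iterates
\begin{subequations}\label{design}
\begin{align}
\mb m(t)&=f_t(\mb\psi(t))+\delta_t\mb w(t),\\
\mb\phi(t)&=\mb h+\mb J\mb m(t)-\sum_{\tau<t}\hat{\mathcal G}(t,\tau)\mb m(\tau),\\
\mb\psi(t)&=\sum_{\tau<t}\mathcal A(t,\tau)\mb\phi(\tau).
\end{align}
\end{subequations}
The $\mb w(t)$ are independent standard Gaussian vectors that model rounding. The memory matrix is the one prescribed by DFT:
\[
\hat{\mathcal G}={\rm R}(\mathcal G),\qquad\mathcal G=\mathcal D\mathcal A,\qquad\mathcal D={\rm diag}(d(t)),
\]
where $d(t)$ is the large-system limit of the average of $f_t'(\mb\psi(t))$. Each step costs one product with $\mb W$. With $\delta_t=0$, and up to a shift of the time index, this class contains the single-step memory and single-step response designs of \cite{COWF}. (We read $\chi(t)$ there as the average posterior variance.)

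\subsection{The effective process}
We place the effective processes of all designs in one space. Take a probability space generated by $x$, standard Gaussians $w(0),w(1),\ldots$ and a further infinite sequence of standard Gaussians, all independent. Let $\LL$ be its $L^2$ space. Let
\[
\HH\triangleq L^2(\rho;\LL)\oplus L^2(\lambda\dd\mu),\qquad
\big((a,p),(a',p')\big)\triangleq\int\langle aa'\rangle\dd\rho+\int\lambda pp'\dd\mu .
\]
Multiplication by $\lambda$ acts on both components. Since $\HH$ is separable, we can fix a linear isometry $\Theta$ from $\HH$ into the closed span of the further Gaussian sequence. To $X=(a,p)$ we attach the scalar field
\[
\psi[X]\triangleq\sigma(X)x+\Theta(X),\qquad\sigma(X)\triangleq\int\lambda p\dd\mu .
\]

\begin{lemma}\label{effective}
Put $\mathcal V\triangleq\xi-\hat{\mathcal G}$ and $\mathcal B\triangleq\mathcal A(1-\mathcal V\mathcal G)^{-1}$. For fixed $T$, the empirical law of the entries of $(\mb x,\mb\psi(0),\ldots,\mb\psi(T))$ converges in probability, in quadratic Wasserstein distance, to the law of $(x,\psi(0),\ldots,\psi(T))$. Here $\psi(t)=\psi[X(t)]$, $d(t)=\langle f_t'(\psi(t))\rangle$ and
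\begin{subequations}\label{rec}
\begin{align}
X(t)&=\sum_{\tau<t}\mathcal B(t,\tau)\Phi(\tau),\qquad \Phi(t)\triangleq(u(t),1)-d(t)\lambda X(t),\\
u(t)&\triangleq f_t(\psi(t))+\delta_tw(t)-x-d(t)\Theta(X(t)).
\end{align}
\end{subequations}
Every strictly lower triangular $\mathcal B$ arises from exactly one $\mathcal A$.
\end{lemma}
\begin{proof}
Row $t$ of $\mathcal B$ is row $t$ of $\mathcal A$ times an invertible matrix determined by the earlier steps. This gives the last claim.

Let $\mathcal U\triangleq\mathcal D\mathcal B=\mathcal G(1-\mathcal V\mathcal G)^{-1}$. By \eqref{V}, $\mathcal G$ and $\mathcal V$ are obtained by substituting the nilpotent matrix $\mathcal U$ for $1/c$ in the expansions of $S(c)$ and $V(c)$. Stack the vectors over time and put $\mb b\triangleq\mb m-\mathcal D\mb\psi$. Since $\mathcal G\mb\phi=\mathcal D\mb\psi$,
\[
\mb\psi=\mathcal B(\mb\phi-\mathcal V\mathcal D\mb\psi)=\mathcal B\big(\mb1\mb h+(\mathcal V-\mb W)\mb b-\mb W\mathcal D\mb\psi\big).
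\]
Hence $\mb\psi=\mathcal Q(\mb W)[\mb1\mb h+(\mathcal V-\mb W)\mb b]$ with $\mathcal Q(\lambda)\triangleq\mathcal B(1+\lambda\mathcal U)^{-1}$.

Without changing the joint law we may write $\mb h=\mb W\mb x+\mb W^{1/2}\tilde{\mb n}$, where $\tilde{\mb n}$ is an independent standard Gaussian vector. Put
\[
p(\lambda)\triangleq\mathcal Q(\lambda)\mb1,\qquad\sigma_x\triangleq\int\lambda p\dd\mu,\qquad\mathcal Y(\lambda)\triangleq\mathcal Q(\lambda)(\mathcal V-\lambda).
\]
Multiply the identities for $y_c$ by $c$, or by $cc'$, and make the same substitution. We get $\int\mathcal Y\dd\mu=0$ and, for every matrix $\mathcal C$,
\begin{equation}
\int\mathcal Y\mathcal C\mathcal Y^\dagger\dd\mu=\int\mathcal Q\mathcal C\mathcal Q^\dagger\dd\rho,\qquad
\lambda p(\lambda)=\sigma_x-\mathcal Y(\lambda)(\mb1-\mathcal D\sigma_x).\label{matid}
\end{equation}
Therefore $\mb\theta\triangleq\mb\psi-\sigma_x\mb x$ satisfies exactly
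\begin{equation}
\mb\theta=\mathcal Y(\mb W)\mb u+p(\mb W)\mb W^{1/2}\tilde{\mb n},\qquad\mb u\triangleq\mb m-\mb1\mb x-\mathcal D\mb\theta.\label{oamp}
\end{equation}

We use the following state evolution theorem \cite[Theorem~1]{LiuMa}, which goes back to \cite{DSL}. Let $\mb z_j=Y_j(\mb W)F_j(\mb z_1,\ldots,\mb z_{j-1};\mb s)$, where the side information $\mb s$ has iid square-integrable rows and is independent of $\mb W$. Suppose each $Y_j$ is continuous with $\int Y_j\dd\mu=0$. Suppose each $F_j$ acts entrywise, is $C^1$ and Lipschitz, and has partial derivatives in the $z_i$ whose limiting means vanish. Then the $\mb z_j$ converge, in the above sense, to centred jointly Gaussian variables that are independent of the side information and have covariances $\langle F_iF_j\rangle\int Y_iY_j\dd\mu$.

Take $\mb x$, $\tilde{\mb n}$ and the $\mb w(t)$ as side information. Take as iterates the terms of $\mathcal Y(\mb W)\mb u$ and the centred parts of $p_t(\mb W)\mb W^{1/2}$ applied to $\tilde{\mb n}$. The choice of $d(t)$ makes the mean derivatives of $u(t)$ vanish. Gaussian integration by parts also gives $\langle u(t)\tilde n\rangle=0$. By induction on $t$ and \eqref{matid}, the limit of $\mb\theta$ is Gaussian, is independent of $x$ and the $w(t)$, and has covariance
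\[
\mathcal C_\theta=\int\mathcal Q\langle uu^\dagger\rangle\mathcal Q^\dagger\dd\rho+\int\lambda pp^\dagger\dd\mu .
\]
This is the Gram matrix of $X=(\mathcal Qu,p)$. Since $\mathcal Q=\mathcal B(1-\lambda\mathcal D\mathcal Q)$, this $X$ solves \eqref{rec}.
\end{proof}

Thus a design may choose any $X(t)$ in the span of $\Phi(0),\ldots,\Phi(t-1)$. The first component of $X(t)$ is a combination of $u(0),\ldots,u(t-1)$ with polynomial coefficients. The second is the polynomial
\begin{equation}
p_t(\lambda)=\sum_{\tau<t}\mathcal B(t,\tau)\big(1-d(\tau)\lambda p_\tau(\lambda)\big),\qquad\deg p_t<t.\label{pt}
\end{equation}

A second form of $\Phi(t)$ will be useful. Put
\begin{gather*}
X_h\triangleq(-x,1),\qquad\iota(b)\triangleq(b,0),\qquad LX\triangleq\lambda X-\sigma(X)\iota(x),\\
b_f[X]\triangleq f(\psi[X])-\langle f'(\psi[X])\rangle\psi[X].
\end{gather*}
Then
\begin{equation}
\Phi(t)=X_h+\iota\big(b_{f_t}[X(t)]+\delta_tw(t)\big)-d(t)LX(t).\label{Phi2}
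\end{equation}
Let $\EE_0\triangleq\{0\}$. Let $\EE_{k+1}$ be the smallest closed $L$-invariant subspace that contains $X_h$, all $\iota(w(t))$, and all $\iota(b_f[X])$ with $X\in\EE_k$ and $f$ a denoiser. These spaces increase, and $X(t)\in\EE_t$ by \eqref{Phi2}. Let $\EE$ be the closure of their union.

\subsection{The distance to the replica solution}
\begin{lemma}\label{nishi}
There are $X^k\in\EE_k$, $k\ge1$, with $\sigma(X^k)=1$ and $(X,X^k)=\sigma(X)/v_k$ for all $X\in\EE_k$. They converge to a vector $X^*$ with $(X,X^*)=\sigma(X)/v$ for all $X\in\EE$. With $\psi^*\triangleq\psi[X^*]$, we have
\begin{equation}
d(\lambda+\gamma)X^*=(u^*,1),\qquad u^*\triangleq\eta_v(\psi^*)-x-d\,\Theta(X^*).\label{fixed}
\end{equation}
\end{lemma}
\begin{proof}
Suppose $\sigma(Y)=1$ and $\|Y\|^2=1/s$. Put $d_s=s\,{\rm mmse}(s)$ and $r=b_{\eta_s}[Y]/(1-d_s)$. Then
\[
(1-d_s)(r-x)=\eta_s(\psi[Y])-x-d_s\Theta(Y).
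\]
We claim that
\begin{equation}
\langle x(x-r)\rangle=1/\Gamma(s),\qquad\langle b_f[X](r-x)\rangle=0\quad\text{if }(X,Y)=\sigma(X)/s.\label{orth}
\end{equation}
The first identity follows from $1-d_s=\Gamma(s){\rm mmse}(s)$. In the second, $\psi[X]$ is $\sigma(X)\psi[Y]$ plus independent noise, so $b_f[X]$ is orthogonal to the posterior error $\eta_s(\psi[Y])-x$. It is orthogonal to $\Theta(Y)$ by integration by parts. Both identities also hold for $s=0$, $r=\langle x\rangle$ and $X=0$.

The operator $L$ is block triangular with multiplication by $\lambda$ on the diagonal. So for $c>0$, $(L+c)^{-1}$ is a norm limit of polynomials in $L$. Direct substitution shows that
\begin{equation}
X_{c,b}\triangleq\frac{(cS(c)(b-x),\,1)}{\lambda+c}=(L+c)^{-1}\big(X_h+cS(c)\iota(b)\big),\qquad\sigma(X_{c,b})=S(c)V(c).\label{resolvent}
\end{equation}

We argue by induction. Let $r_0=\langle x\rangle$, and for $k\ge1$ let $r_k$ be the variable $r$ for $Y=X^k$. With $c'=\Gamma(v_k)$, define
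\[
X^{k+1}\triangleq X_{c',r_k}/(S(c')v_{k+1}).
\]
This vector lies in $\EE_{k+1}$ and has $\sigma=1$. For each generator $\iota(b)$ of $\EE_{k+1}$, the vector $L^j\iota(b)=(\lambda^jb,0)$ has $\sigma=0$, and it is orthogonal to $X^{k+1}$ by \eqref{orth} or by independence. Next, \eqref{id1} and \eqref{id2} give
\[
\int\frac{\lambda\dd\mu}{(\lambda+c)(\lambda+c')}=S(c')\sigma(X_{c,0})-cS(c)S(c')\int\frac{\dd\rho}{(\lambda+c)(\lambda+c')}.
\]
By \eqref{orth}, the first components in $(X_{c,0},X_{c',r_k})$ cancel the last term. So $(X_{c,0},X^{k+1})=\sigma(X_{c,0})/v_{k+1}$. Expanding in $1/c$ gives the same identity for each $L^jX_h$. This completes the induction.

For $j>k$ we get $\|X^k-X^j\|^2=1/v_k-1/v_j$, so the limit $X^*$ exists and has the stated property. Since $\psi[X^k]$ is $\psi^*$ plus independent noise,
\[
\|\eta_{v_k}(\psi[X^k])-\eta_v(\psi^*)\|^2={\rm mmse}(v_k)-\chi\to0 .
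\]
Passing to the limit in the definition of $X^{k+1}$, and using $\gamma\chi=1-d$, gives \eqref{fixed}.
\end{proof}

The $X^k$ describe the EP iterates, and $\psi^*$ is the static field of the replica solution. We measure the error of a design by $\eps(t)\triangleq\|\psi(t)-\psi^*\|$. By Lemma~\ref{nishi}, it depends only on the order parameters $\sigma_x(t)=\sigma(X(t))$ and $\mathcal C_\theta(t,t)=\|X(t)\|^2$ of \cite{COWF}:
\begin{equation}
\eps(t)^2=(\sigma_x(t)-1)^2\langle x^2\rangle+\mathcal C_\theta(t,t)-\frac{2\sigma_x(t)-1}{v}.\label{error}
\end{equation}
For an unbiased field this is the excess variance $\mathcal C_\theta(t,t)-1/v$. Moreover, $(X(t)-X^*,X^t-X^*)=\sigma_x(t)(1/v_t-1/v)$, so every design obeys
\begin{equation}
\eps(t)\ge\|X(t)-X^*\|\ge|\sigma_x(t)|\,(1/v_t-1/v)^{1/2}.\label{EPbound}
\end{equation}
If $|\sigma_x(t)|<1/2$, then $\eps(t)\ge\|x\|/2$. Hence $\eps(t)\ge\Lambda^{t/2+o(t)}$ in all cases.

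\section{The Lower Bound}
Let $\eps'(t)\triangleq\|f_t'(\psi(t))-\eta_v'(\psi^*)\|$. We consider two classes of designs.
\begin{itemize}
\item[(P)] \emph{Finite precision:} $\delta_t>0$ for all $t$, and $\sum_t\big(\eps(t)\eps'(t)/\delta_t\big)^2<\infty$.
\item[(B)] \emph{Bayes consistency:} $\delta_t=0$ for all $t$ and $f_0\equiv\langle x\rangle$. For $t\ge1$ there are $s_t>0$ such that $f_t=\eta_{s_t}$, $\sigma_x(t)=1$ and $\mathcal C_\theta(\tau,t)=1/s_t$ for $1\le\tau\le t$.
\end{itemize}
Suppose $f_t=\eta_v$ for large $t$ and $\eps(t)=O(e^{-Et})$. Then $\eps'(t)=O(\eps(t))$, and (P) holds as soon as $\delta_t$ is at least a constant times $e^{-E't}$ for some $E'<2E$. So the arithmetic may carry almost twice as many digits as are currently correct.

Class (B) contains Bayesian AMP with full memory. There $\psi(t)$ is the minimum-variance unbiased combination of $\phi(0),\ldots,\phi(t-1)$, and $m(t)$ is the posterior mean given all these fields.

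\begin{theorem}\label{lower}
Under Assumptions~\ref{a1} and~\ref{a2}, let a design satisfy {\rm(P)} or {\rm(B)}. Then for every $E>g$ there is a $c>0$, depending on the design, such that $\eps(t)\ge ce^{-Et}$ for all $t$.
\end{theorem}

The error directly controls $p_t$ only on the spectrum. We show that the nonlinearity of the denoiser extends this control to the two-dimensional set $\Dom$. From now on we complexify $\HH$ and $\LL$, keeping $(\cdot,\cdot)$ and $\langle\cdot\,\cdot\rangle$ bilinear. Let $\HH_0\triangleq\{Z:(Z,X^*)=0\}$. For $Z\in\HH_0$, the variable $\Theta(Z)$ is independent of $(x,\psi^*)$, and $|(X(t),Z)|\le\eps(t)\|Z\|$.

\subsection{A dual operator}
\begin{lemma}\label{dual}
Assume {\rm(P)}, or assume {\rm(B)} and $\eps(t)\to0$. Then there is a bounded operator $F:\HH_0\to\LL$ such that:
\begin{itemize}
\item[(a)] $\langle u(t)FZ\rangle=d(t)(X(t),Z)$ for all $t$, and $\langle u^*FZ\rangle=0$;
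\item[(b)] $F$ is the sum of a compact operator and an operator of norm at most $\beta^{-1/2}$;
\item[(c)] $\|FZ\|\le\beta^{-1/2}\|Z\|$ whenever $(X(t),Z)=0$ for all $t$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Case (P).} Let $q\triangleq(\eta_v'(\psi^*)-d)/(\beta d)$. Then $\langle q\rangle=0$, $\langle q^2\rangle=1/\beta$ and $\langle\eta_v'(\psi^*)q\rangle=d$. Consequently
\[
c_t\triangleq d(t)-\langle f_t'(\psi(t))q\rangle=\big\langle(f_t'(\psi(t))-\eta_v'(\psi^*))(1-q)\big\rangle=O(\eps'(t)).
\]
Define
\[
FZ\triangleq q\,\Theta(Z)+\sum_t\frac{c_t}{\delta_t}(X(t),Z)\,w(t).
\]
The first term has norm $\beta^{-1/2}\|Z\|$. The second is a Hilbert-Schmidt operator by (P). This proves (b) and (c). Integration by parts gives $\langle u(t)q\Theta(Z)\rangle=(d(t)-c_t)(X(t),Z)$. Also, $\langle u(t)w(\tau)\rangle$ equals $\delta_t$ for $\tau=t$ and is zero otherwise. Finally, $u^*$ is a function of $(x,\psi^*)$, so it is orthogonal to both terms. This proves (a).

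\emph{Case (B).} Put $s_0=0$ and $s_\infty=v$. For $t\ge1$, the increments $X(t)-X(t+1)$ are orthogonal and have squared norms $1/s_t-1/s_{t+1}$. Since $\eps(t)^2=1/s_t-1/v$, we have $s_t\uparrow v$.

Let $e_t\triangleq u(t)/(1-d(t))$ and $e_\infty\triangleq u^*/(1-d)$. These are variables of the form $r-x$, and \eqref{orth} gives $\langle e_\tau e_t\rangle=1/\Gamma(s_t)$ for $\tau\le t\le\infty$. So the increments $e_t-e_{t+1}$ are orthogonal, with squared norms
\[
\Delta_t\triangleq1/\Gamma(s_t)-1/\Gamma(s_{t+1}).
\]
Moreover, $\langle e_\tau(e_t-e_{t+1})\rangle$ equals $\Delta_t$ for $\tau\le t$ and is zero otherwise. Put $c_t\triangleq d(t)/(1-d(t))=s_t/\Gamma(s_t)$ and $y_t\triangleq c_t(X(t),Z)$. Define
\[
FZ\triangleq\sum_{t:\Delta_t>0}\frac{y_t-y_{t+1}}{\Delta_t}(e_t-e_{t+1}).
\]
To prove (b), write
\[
y_t-y_{t+1}=c_t\big(X(t)-X(t+1),Z\big)+(c_t-c_{t+1})\big(X(t+1),Z\big).
\]
The term $t=0$ has rank one. For $t\ge1$, the first part is a diagonal operator between two orthonormal systems. Its squared entries are
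\[
c_t^2\,\frac{1/s_t-1/s_{t+1}}{\Delta_t}\;\longrightarrow\;\frac{v^2}{\gamma^2}\cdot\frac{1/v^2}{\beta/\gamma^2}=\frac1\beta .
\]
The second part is Hilbert-Schmidt. Indeed, $\Gamma'$ is continuous and positive on $[s_1,v]$, so $(c_t-c_{t+1})^2/\Delta_t=O(s_{t+1}-s_t)$. This proves (b).

We have $y_t\to0$, and $y_t=y_{t+1}$ whenever $\Delta_t=0$. Telescoping gives $\langle e_\tau FZ\rangle=y_\tau$ and $\langle e_\infty FZ\rangle=0$, which is (a). In the situation of (c), $FZ=0$.
\end{proof}

\subsection{Evaluation off the spectrum}
\begin{lemma}\label{evaluate}
In the setting of Lemma~\ref{dual}, suppose ${\rm supp}\,\mu$ has at least two nonzero points. For every compact $\mathsf E\subset\Dom\setminus\RR$ there is a constant $C$ such that
\begin{equation}
\Big|p_t(z)-\frac1{d(z+\gamma)}\Big|\le C\eps(t)\qquad\text{for all }z\in\mathsf E,\ t\ge0.\label{point}
\end{equation}
\end{lemma}
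\begin{proof}
Fix $z\in\Dom\setminus\RR$ and let $k_z(\lambda)\triangleq1/(I(z)(\lambda-\bar z))$. Then
\[
\int\frac{k_z\dd\rho}{\lambda-z}=1,\qquad\int|k_z|^2\dd\rho=\frac1{I(z)}<\beta .
\]
By Lemma~\ref{dual}(a), $B_zZ\triangleq(k_zFZ,0)$ maps $\HH_0$ into itself. By (b), it is a strict contraction plus a compact operator. So $1-B_z$ is Fredholm of index zero.

It is also injective. If $Z=B_zZ$, then $(X(t),Z)$ is a linear combination of the numbers $\langle u(\tau)FZ\rangle=d(\tau)(X(\tau),Z)$ with $\tau<t$. By induction all of them vanish, and (c) gives $Z=0$. Hence $1-B_z$ is invertible, and its inverse is norm-continuous in $z$.

The functions $1/(\lambda+\gamma)$ and $1/(\lambda-z)$ are linearly independent in $L^2(\lambda\dd\mu)$. So there is a function $\pi_z$ in this space, continuous in $z$, with
\[
\int\frac{\lambda\pi_z\dd\mu}{\lambda+\gamma}=0,\qquad\int\frac{\lambda\pi_z\dd\mu}{\lambda-z}=1 .
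\]
By \eqref{fixed}, $(0,\pi_z)\in\HH_0$. Define
\[
Z_z\triangleq(1-B_z)^{-1}(0,\pi_z)=(k_zFZ_z,\pi_z),\qquad\ell_z(X)\triangleq\big((\lambda-z)^{-1}X,\,Z_z\big).
\]
The norms of the functionals $\ell_z$ are bounded on $\mathsf E$. By construction,
\[
\ell_z((u,1))=\langle uFZ_z\rangle+1,\qquad\ell_z(\lambda X)=(X,Z_z)+z\,\ell_z(X).
\]
Lemma~\ref{dual}(a) now gives the exact relation
\[
\ell_z(\Phi(t))=1-d(t)\,z\,\ell_z(X(t)).
\]
So $\ell_z(X(t))$ obeys the recursion \eqref{pt} at $\lambda=z$, and therefore equals $p_t(z)$. Applying $\ell_z$ to \eqref{fixed} gives $d(z+\gamma)\ell_z(X^*)=1$. Since $\|X(t)-X^*\|\le\eps(t)$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
By \eqref{error} and \eqref{EPbound}, $\eps(t)>0$ for all $t$. Under (B), $\eps(t)$ is non-increasing for $t\ge1$, so in that case we may assume $\eps(t)\to0$.

Suppose first that ${\rm supp}\,\mu$ has only one nonzero point. Then $\mu$ has two atoms, $\rho$ has one atom $\lambda_0$, and $\Dom$ is the disc of radius $\sqrt{\beta\rho_0}$ around $\lambda_0$. So $e^{-2g}=\beta\rho_0/(\lambda_0+\gamma)^2=\Lambda$, and \eqref{EPbound} proves the theorem.

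Otherwise Lemma~\ref{evaluate} applies. Take increasing finite unions of closed discs $\mathsf E_n\subset\Dom\setminus\RR$ whose interiors cover $\Dom\setminus\RR$. Let $g_n$ be the Green function of the unbounded component of the complement of $\mathsf E_n$, extended by zero. The polynomial $1-d(z+\gamma)p_t(z)$ has degree at most $t$. It equals $1$ at $-\gamma$ and is bounded by $C_n\eps(t)$ on $\mathsf E_n$. The Bernstein-Walsh inequality $|P(z)|\le e^{g_n(z)\deg P}\max_{\mathsf E_n}|P|$ \cite[Theorem~5.5.7]{Ransford} gives
\[
1\le C_n\,\eps(t)\,e^{t\,g_n(-\gamma)} .
\]

It remains to show that $\lim_ng_n(-\gamma)\le g$. The $g_n$ decrease to a subharmonic function $g_\infty\ge0$ that vanishes on $\Dom\setminus\RR$. This set has finitely many components, and their closures cover $\overline\Dom$. A connected set with more than one point is non-thin at every point of its closure \cite[Theorem~3.8.3]{Ransford}. Hence $g_\infty=0$ on $\overline\Dom$. Since $g_\infty\le\log|z|+O(1)$ at infinity, the maximum principle gives $g_\infty\le g_\Omega$ on $\Omega$. \qed

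\section{Designs That Approach the Bound}
\begin{theorem}\label{upper}
Under Assumptions~\ref{a1} and~\ref{a2}, let $0<E<g$. There is a $\delta>0$ with the following property. For any noise levels $0\le\delta_t\le\delta e^{-Et}$, some design with $f_t=\eta_v$ for all large $t$ has $\eps(t)=O(e^{-Et})$. For $\delta_t=\delta e^{-Et}$ this design satisfies {\rm(P)}. Hence $g$ is the supremum of the exponents attainable under {\rm(P)}.
\end{theorem}
\begin{proof}
\emph{Step 1: approaching $X^*$.} Consider the vectors $X(t)$ that finite noiseless designs can produce. They form a linear space, since two designs can be run one after the other. By \eqref{Phi2}, the denoiser $f=0$ produces $X_h$, and the identity produces $X_h-LX$. So the closure of this space is $L$-invariant. By continuity it is also closed under $X\mapsto\iota(b_f[X])$. It therefore contains every $X^k$, and also $X^*$.

Noise of size $\delta$ changes a fixed finite recursion \eqref{rec} by $O(\delta)$. So for small $\delta$, after dividing by $\sigma(X)$, we can start from some $X\in\EE$ with $\sigma(X)=1$ that is as close to $X^*$ as we wish. From now on $f_t=\eta_v$.

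\emph{Step 2: linearization.} Let $\Phi[X]$ be the value of $\Phi(t)$ when $X(t)=X$ and $\delta_t=0$. This map sends $\EE$ into $\EE$, and $\Phi[X^*]=d\gamma X^*$ by \eqref{fixed}.

Let $X=X^*+Y\in\EE$ with $\sigma(Y)=0$. Lemma~\ref{nishi} gives $Y\in\HH_0$. So $\psi[X]=\psi^*+\Theta(Y)$ is a sum of independent terms, and its noise variance is $1/v+\|Y\|^2$. Hence $\langle\eta_v'(\psi[X])\rangle=d+O(\|Y\|^2)$. Taylor's formula then gives
\[
\Phi[X]=d\gamma X^*-d(\lambda-\mathsf C)Y+O(\|Y\|^2),\qquad
\mathsf CY\triangleq\iota\big((\eta_v'(\psi^*)/d-1)\Theta(Y)\big).
\]
The vector $(\lambda-\mathsf C)Y$ lies in $\EE$, as a limit of difference quotients. On $\EE$, the orthogonal projection $\Pi$ onto $\HH_0$ is $Z\mapsto Z-\sigma(Z)X^*$. So the normalized map $\Psi[X]\triangleq\Phi[X]/\sigma(\Phi[X])$ satisfies
\begin{equation}
\Psi[X^*+Y]=X^*-\gamma^{-1}\mathsf TY+O(\|Y\|^2),\qquad\mathsf T\triangleq\Pi(\lambda-\mathsf C):\HH_0\to\HH_0.\label{lin}
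\end{equation}

\emph{Step 3: the spectrum of $\mathsf T$.} Let $\HH_2\subset\HH_0$ consist of the vectors $(a,0)$ with $\langle a(\lambda)u^*\rangle=0$ for $\rho$-almost all $\lambda$. Its orthogonal complement in $\HH$ is $\HH_1=L^2(\rho)u^*\oplus L^2(\lambda\dd\mu)$. Both spaces are invariant under $\lambda$, and $\mathsf C$ maps $\HH_0$ into $\HH_2$. So $\mathsf T$ is block triangular on $(\HH_1\cap\HH_0)\oplus\HH_2$.

The first diagonal block is the compression of $\lambda$ to a subspace of codimension one in $\HH_1$. It is self-adjoint and nonnegative. Its essential spectrum consists of non-isolated points of ${\rm supp}\,\rho$ and ${\rm supp}\,\mu$, so it lies in $\overline\Dom$.

The second diagonal block is $\lambda-\mathsf C$. For $z\in\Omega$ we have
\[
\|(\lambda-z)^{-1}\mathsf CY\|^2=\beta I(z)\|Y\|^2\quad\text{with}\quad\beta I(z)<1 .
\]
So $\lambda-z-\mathsf C$ is invertible. Thus the compact set $\Sigma\triangleq\overline\Dom\cup{\rm spec}\,\mathsf T$ differs from $\overline\Dom$ by a countable subset of $[0,\infty)$. The Green function of its complement at $-\gamma$ is therefore $g$.

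\emph{Step 4: acceleration.} The Fekete polynomials $P_n$ of $\Sigma$ satisfy $(|P_n(-\gamma)|/\max_\Sigma|P_n|)^{1/n}\to e^g$ \cite[Theorem~5.5.7]{Ransford}. The set $\Sigma$ is symmetric about $\RR$, so we can multiply $P_n$ by its conjugate to make it real. We then normalize and take a high power. By the spectral radius formula, we obtain a real polynomial
\[
P(z)=\sum_{j=0}^na_j(-z/\gamma)^j,\qquad\sum_ja_j=P(-\gamma)=1,\qquad\|P(\mathsf T)\|\le\tfrac14e^{-En}.
\]

The design now runs in blocks of $n$ steps. From $X_0=X^*+Y$ it computes $X_1,\ldots,X_n$ by the noisy version of $X_{j+1}=\Psi[X_j]$. It starts the next block at $\sum_ja_jX_j$. Lemma~\ref{effective} permits all these choices. By \eqref{lin}, block number $i$ replaces $Y$ by
\[
P(\mathsf T)Y+O\big(\|Y\|^2+\delta e^{-Eni}\big).
\]
Choose a bound $c_0$ on the initial error small enough, and then $\delta$ small enough. By induction, $\|Y\|\le c_0e^{-Eni}$ at the start of block $i$. The errors inside a block are larger by at most a constant factor. Since all these fields have $\sigma=1$, we get $\eps(t)=O(e^{-Et})$.
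\end{proof}

\subsection{Example-1: Gaussian and row-orthogonal matrices}
For iid Gaussian entries, $\lambda_\pm=\xi(1\pm\sqrt{\vartheta/\alpha})^2$ and $v=\xi(1-d/\alpha)$. Formula \eqref{cg} gives $e^{-2g}=\langle\eta_v'^2\rangle/\alpha$. This is the slope of the state evolution of AMP, in agreement with \cite{CMW}. For row-orthogonal matrices we found $e^{-2g}=\Lambda$, the rate of EP. So on these two ensembles the design principle matches the best known rates.

\subsection{Example-2: Orthogonal rows with two gains}
The picture changes when the rows have two different norms. Let
\[
\mu_M\triangleq(1-\alpha)\delta_{\{0\}}+\tfrac\alpha2\delta_{\{1\}}+\tfrac\alpha2\delta_{\{M\}},\qquad\xi=\alpha(1+M)/2 ,
\]
and let $\mb W$ have exactly the eigenvalues $0$, $1$ and $M$.

\begin{theorem}\label{gap}
Fix a prior as in Assumption~\ref{a1}. There are $\alpha\in(0,1)$ and $C<\infty$ such that, for all large $M$, Assumption~\ref{a2} holds for $\mu_M$ and
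\[
\Lambda\le\tfrac14,\qquad g\le\frac C{\log M}.
\]
As $\eps\to0$, EP reaches error $\eps$ with at most $(2+o(1))\log_2(1/\eps)$ products with $\mb W$. Each design that satisfies {\rm(P)} or {\rm(B)} needs at least $(1-o(1))C^{-1}\log M\,\log(1/\eps)$ products.
\end{theorem}
\begin{proof}
We have $cS(c)\ge1-\alpha$ and $-S'(c)\le S(c)/c$. With $\alpha'=\alpha/(1-\alpha)$, this gives $V(c)\le\alpha'c$ and $I(-c)=V'(c)\le\alpha'$. For $s\le1$ we also have $\Gamma'(s)\le\bar\beta\triangleq\langle x^4\rangle/{\rm mmse}(1)^2$.

Choose $\alpha$ so that $\alpha'\Gamma(1)\le1$ and $\alpha'\bar\beta\le1/4$. Then $v\le1$ by induction on $k$, and $\Lambda\le1/4$. Moreover, $v\ge V(\Gamma(0))$ is bounded away from zero uniformly in $M\geq 1$. So $\gamma$ and $\beta$ stay in a compact subset of $(0,\infty)$.

The measure $\rho$ has two atoms, so Assumption~\ref{a2} holds. They sit at the zeros $x_1\in(0,1)$ and $x_2\in(1,M)$ of $S(-z)$, and their masses are $\rho_i=1/\int(\lambda-x_i)^{-2}\dd\mu$. As $M\to\infty$,
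\[
x_1\to\frac{1-\alpha}{1-\alpha/2},\qquad\frac{x_2}M\to1-\frac\alpha2,\qquad\rho_1\asymp1,\qquad\rho_2\asymp M^2 .
\]
The set $\Dom$ contains the discs of radius $b_i=\sqrt{\beta\rho_i}$ around $x_i$. From $\Lambda\le1/4$ we get $b_2\le(x_2+\gamma)/2$. Put $\Delta=x_2-x_1$, and for large $M$ define $\tau\in(0,1)$ by
\[
(1-\tau)\log\frac{\Delta-b_1}{b_2}=\tau\log\frac{\Delta-b_2}{b_1}.
\]
Then $\tau=O(1/\log M)$. The function
\[
U(z)=(1-\tau)\log\frac{|z-x_2|}{b_2}+\tau\log\frac{|z-x_1|}{\Delta-b_2}
\]
is harmonic outside the discs, nonnegative on both circles, and equal to $\log|z|+O(1)$ at infinity. It therefore dominates the Green function of the exterior of the discs, and hence $g_\Omega$. This gives
\[
g\le U(-\gamma)=(1-\tau)\log\frac{x_2+\gamma}{\Delta-b_1}+\tau\log\frac{x_1+\gamma}{b_1}=O(1/\log M).
\]

The claim on designs now follows from Theorem~\ref{lower}. For EP, $(\mb W+c)^{-1}$ is a quadratic polynomial in $\mb W$, so one iteration costs two products. After $k$ iterations its error is $(1/v_k-1/v)^{1/2}\le2^{-k+o(k)}$.
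\end{proof}

This example also shows that Theorem~\ref{lower} needs some hypothesis. In exact arithmetic, use the same $X$ twice, once with a denoiser $f$ and once with $f+\epsilon\,{\rm id}$. By \eqref{Phi2} the two outputs differ by $-\epsilon LX$, however small $\epsilon$ is. Two steps at $X^k$ therefore give $\iota(r_k)$, and two more at $X^k+\epsilon\iota(r_k)$ give $L\iota(r_k)$. For $\mu_M$, formula \eqref{resolvent} shows that $X^{k+1}$ is a combination of these two vectors and finitely many fixed vectors $L^jX_h$. So a design can imitate each EP iteration in four steps and reach $\eps(t)\le\Lambda^{t/8+o(t)}$. Rounding noise rules out this use of tiny differences.

\section{The Single-Step Memory Design}
The law $\mu$ is called \emph{free Meixner} if $\rho/\rho_0$ is a semicircle law or a point mass; see \cite{Ansh}. The Gaussian ensemble is of the first kind and the row-orthogonal ensemble is of the second. On these ensembles the coefficients of ${\rm R}^{-1}$ have the simple forms found in \cite{COWF}. We show that the single-step memory design cannot reach the exponent $g$ outside this family.

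\begin{theorem}\label{rigid}
Under Assumptions~\ref{a1} and~\ref{a2}, let a design satisfy {\rm(P)} or {\rm(B)}. Suppose that $\hat{\mathcal G}(t,\tau)=0$ for $\tau\ne t-1$ and that $R_t\triangleq\hat{\mathcal G}(t,t-1)\ne0$. If
\[
\eps(t)+|d(t)-d|+|R_t-{\rm R}(\chi)|\le e^{-gt+o(t)},
\]
then $\mu$ is free Meixner.
\end{theorem}
\begin{proof}
Two-point laws are free Meixner, so we may assume that Lemma~\ref{evaluate} applies. Put $r={\rm R}(\chi)=\xi-v>0$ and $r_*=re^g$. Near $\omega=0$, let $z(\omega)=-\rho_0/\omega+O(1)$ be the solution of
\begin{equation}
\int\frac{\dd\rho(\lambda)}{\lambda-z(\omega)}=\omega .\label{inv}
\end{equation}
In the notation of Lemma~\ref{effective}, $\hat{\mathcal G}=\int\mathcal U(1+\lambda\mathcal U)^{-1}\dd\rho$. So $\mathcal D\mathcal Q(\zeta)=\mathcal U(1+\zeta\mathcal U)^{-1}$ is the power series $1/(\zeta-z(\omega))$ evaluated at $\omega=\hat{\mathcal G}$.

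Let $Q_t=R_1\cdots R_t$ with $Q_0=1$. The only nonzero entries of $\hat{\mathcal G}^n$ are $\hat{\mathcal G}^n(t,t-n)=Q_t/Q_{t-n}$. Hence
\begin{equation}
\sum_{t\ge0}d(t)p_t(\zeta)\frac{\omega^t}{Q_t}=\frac{q(\omega)}{\zeta-z(\omega)},\qquad q(\omega)\triangleq\sum_{t\ge0}\frac{\omega^t}{Q_t}.\label{gen}
\end{equation}
Let $\zeta\in\Dom\setminus\RR$. By the hypothesis and \eqref{point}, the coefficients of both series equal $r^{-t}$ times a constant, up to an error $r^{-t}e^{-gt+o(t)}$. After multiplication by $r-\omega$, both are therefore analytic in the disc $|\omega|<r_*$.

It follows that $z(\omega)$ is meromorphic in this disc, and that it can take a value in $\Dom\setminus\RR$ only at a zero of $(r-\omega)q(\omega)$. The preimage of $\Dom\setminus\RR$ is then both open and discrete, so it is empty. Since $z(\omega)$ is an open map, it maps the disc into $\Omega$. By analytic continuation, \eqref{inv} holds in the whole disc. So $\omega=0$ is the only pole. Continuation along the real axis gives $z(r)=-\gamma$.

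The function $g_\Omega(z(\omega))+\log(|\omega|/r_*)$ is thus harmonic in the disc. Its lower limits at the boundary are nonnegative, and it vanishes at $\omega=r$. By the minimum principle it vanishes identically. Hence $z(\omega)$ approaches $\partial\Omega$ as $|\omega|\to r_*$.

For $H$ in \eqref{H} we have ${\rm Im}\,H(z)=(1-\beta I(z))\,{\rm Im}\,z$. This tends to zero at $\partial\Omega$, because $\beta I=1$ at non-real boundary points and $0\le\beta I\le1$ in $\Omega$. By \eqref{inv}, $H(z(\omega))=z(\omega)-\beta\omega$. So the function
\[
z(\omega)-\beta\omega+\rho_0\big(1/\omega+\omega/r_*^2\big)
\]
is analytic in the disc, and its imaginary part tends to zero at the boundary. It is therefore constant. By \eqref{inv}, this says that the R-transform of $\rho/\rho_0$ is affine. So $\rho/\rho_0$ is a semicircle law or a point mass.
\end{proof}

\section{Summary and Outlook}
Under Assumptions~\ref{a1} and~\ref{a2}, the supremum of the exponents of finite-precision Gaussian-field designs is the Green function \eqref{g}. The fluctuation of the denoiser's slope widens the spectrum into the planar set $\Dom$, and such a design must approximate a resolvent on all of this set. EP applies the matrix several times between two denoising steps and only has to approximate it on the spectrum. This explains the gap in Theorem~\ref{gap}.

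Two questions remain open. We have shown that Bayesian AMP with full memory cannot exceed the exponent $g$, but not that it attains it. We have also not determined the best exponent per product when linear steps may be mixed freely with denoising steps. Theorem~\ref{gap} shows that it can be much larger than $g$.

\end{document}
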